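# On the Optimality of Stochastic Gradient Descent under Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of adaptive gradient methods usually assume bounded stochastic gradients, and the growth condition of Zhou et al. (2024) makes this bound shrink with the horizon. The standard hard instances of nonconvex optimization are then too steep to be admissible. We determine when a gradient bound makes the problem easier. For smoothness $L$, initial gap $\Delta$, gradient bound $G$ and accuracy $\varepsilon$, put $N=L\Delta/\varepsilon^2$ and $K=G/\varepsilon$. We prove that the $O(NK^2)$ complexity of SGD is optimal among all randomized algorithms once $K\ge C\sqrt{\log N}$, whereas earlier constructions need $K\gtrsim\sqrt N$. The order $\sqrt{\log N}$ is sharp: an extrapolation method improves on SGD by a factor $\exp(\Omega(\sqrt{\log N}/K))$. Under a Euclidean gradient bound, no method gains more than $O(N^{C/K^2})$. The same statements hold for gradient descent with an exact oracle.

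## 1 Introduction

Bounded stochastic gradients are a common hypothesis in the nonconvex theory of adaptive methods (Chen et al., 2019; Défossez et al., 2022). Zhou et al. (2024) assume $\|g_t\|_\infty\le G_\infty$ together with the growth condition
$$\|g_{1:T,i}\|_2\le G_\infty T^s,\qquad 0\le s\le 1/2,\tag{1}$$
where $g_{1:T,i}$ collects the $i$-th coordinates of the first $T$ stochastic gradients. For AMSGrad they obtain the rate $O(d^{1/2}/T^{3/4-s/2}+d/T)$ in squared gradient norm. We ask how far any algorithm can improve on this.

To compare algorithms on a common class, we require (1) along every sequence of queries and samples. This shrinks the class, so our lower bounds also apply in the original setting. Repeating one query and one sample shows that the requirement is equivalent to
$$\|\nabla f(x;\xi)\|_\infty\le G/\sqrt d,\qquad G=\sqrt d\,G_\infty T^{s-1/2}.\tag{2}$$
The usual analysis of SGD (Ghadimi & Lan, 2013) then gives a rate of order
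$$\mathcal R=G\sqrt{L\Delta/T}=G_\infty\sqrt{L\Delta d}\,/\,T^{1-s}.$$

The classical lower bounds do not show that $\mathcal R$ is optimal. They use a chain of about $N$ links whose gradient reaches order $\varepsilon\sqrt N=\sqrt{L\Delta}$ (Carmon et al., 2020; Arjevani et al., 2023). For $s<1/2$, however, the bound $G$ in (2) tends to zero with $T$. The growth condition thus leads to the regime $G^2\ll L\Delta$, where the objective descends a long way but is nowhere steep. We show that SGD remains optimal through almost all of this regime, and we locate the point where it stops being optimal.

### 1.1 Our Contributions

- We prove a lower bound of $\Omega(K^2\min\{N,e^{cK^2}\})$ queries under a coordinatewise gradient bound. The admissible chain length grows from $K^2$ to $e^{cK^2}$. The instances have bounded additive noise and need only dimension $O(\log^2(NK))$.
- We give an algorithm that uses $O(NK^2e^{-c\sqrt{\log N}/K})$ queries in every dimension. Hence the SGD bound is optimal up to $N=e^{\Theta(K^2)}$ and no further.
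- Under a Euclidean bound we prove a lower bound of $\Omega(K^2N^{1-C/K^2})$. The problem therefore stays polynomially hard even if the gradient never exceeds a constant multiple of $\varepsilon$.
- For $d\gtrsim\log^2T$ and $\mathcal R\le L\Delta$, the rate $\mathcal R$ is minimax optimal under (2) exactly when $dG_\infty^2T^{2s}\gtrsim L\Delta\log^2T$.

**Notations:** $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$.

*Table 1: Stochastic gradient queries needed to reach $\|\nabla f\|\le\varepsilon$.*

| | Complexity | Range | Gradient bound |
|---|---|---|---|
| SGD | $O(NK^2)$ | $K\ge1$ | second moment |
| Theorem 5.1 | $O(NK^2e^{-c\sqrt{\log N}/K})$ | $K\ge 1$ | $\ell_2$ or $\ell_\infty$ |
| Arjevani et al. (2023), Cutkosky et al. (2023) | $\Omega(NK^2)$ | $K\gtrsim\sqrt N$ | second moment |
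| Theorem 4.3(a) | $\Omega(NK^2)$ | $K\ge C\sqrt{\log N}$ | $\ell_2$ or $\ell_\infty$ |
| Theorem 4.3(b) | $\Omega(N^{1-C/K^2}K^2)$ | $K\ge C$ | $\ell_2$ |

## 2 Related Work

**Lower bounds for stationary points:** Carmon et al. (2020) proved the $\Omega(N)$ bound for exact oracles, and Arjevani et al. (2023) extended it to bounded variance. We borrow their idea of a chain that reveals one hidden direction at a time. Jiang et al. (2024) give lower bounds specific to AdaGrad and SGD. Bubeck & Mikulincer (2020) and Ou & Paudice (2026) study how a small dimension changes the complexity. The speedup in our work comes from the gradient bound and is independent of the dimension.

**Lipschitz objectives:** Kornowski & Shamir (2022) show that Lipschitz continuity alone gives no dimension-free guarantee for approaching points of small gradient. Cutkosky et al. (2023) adapt the stochastic chain to Lipschitz functions, under a restriction that reads $K\gtrsim\sqrt N$ in our notation. Kornowski (2026) proves noiseless lower bounds for Goldstein stationarity of nonsmooth functions and zero-respecting algorithms.

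**Extrapolation and metric geometry:** Repeating the last displacement is the pattern move of Hooke & Jeeves (1961). Estimating a function difference from gradients at random points of a segment appears in Zhang et al. (2020) and Cutkosky et al. (2023). Our analysis uses the principle that Lipschitz curves are nearly straight at most scales (see Bates et al., 1999). The parallelogram law produces $\sqrt{\log}$ distortion bounds for metric embeddings in a similar way (Lang & Plaut, 2001).

## 3 Algorithm

Rescale so that $L=\varepsilon=1$, and hence $G=K$ and $\Delta=N$. For a large absolute constant $C_0$, set
$$m=\lceil\tfrac12\log_2N\rceil,\quad n=\lceil C_0N/2^m\rceil,\quad r=\frac n{16},\quad\beta=\frac1{4m},\quad b_j=\frac12-j\beta.$$
The method calls $\mathrm{Descend}(m,0)$.

**Algorithm 1: $\mathrm{Descend}(j,x)$**

*If $j=0$, perform a base run:*

1. Take $n$ steps $x\leftarrow x-\bar g/(16\|\bar g\|)$, where $\bar g$ averages $\lceil(32K)^2\rceil$ stochastic gradients at $x$. Do not move if $\bar g=0$.
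2. If the mean of the $n$ values $\|\bar g\|$ is at most $3/16$, halt the whole method and output one of the $n$ query points uniformly at random. Otherwise return $x$.

*If $j\ge1$:*

3. Set $y=\mathrm{Descend}(j-1,x)$ and $\theta=(y-x)/(2^{j-1}r)$.
4. Let $\hat q$ average $\lceil C_0K^2m^3\rceil$ independent copies of $-16\langle\nabla f(y+U(y-x);\xi),\theta\rangle$, with $U$ uniform on $[0,1]$.
5. If $\hat q\ge\|\theta\|^2/4+b_j$, return $2y-x$. Otherwise return $\mathrm{Descend}(j-1,y)$.

With an exact oracle we take $\bar g=\nabla f(x)$ and replace $\hat q$ by its mean, computed from two function values.

## 4 Lower Bounds for All Algorithms

We consider $f(x)=\mathbb E_\xi f(x;\xi)$ on $\mathbb R^d$. A query at $x$ returns the unbiased gradient $\nabla f(x;\xi)$ for a fresh sample $\xi$.

**Assumption 4.1 (Smoothness and gap).** $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.

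**Assumption 4.2 (Bounded gradient).** For all $x$ and $\xi$, we have $\|\nabla f(x;\xi)\|\le G$ in the $\ell_2$ version, and $\|\nabla f(x;\xi)\|_\infty\le G/\sqrt d$ in the $\ell_\infty$ version.

For $p\in\{2,\infty\}$, let $\mathcal T_p$ be the least number of queries with which a randomized algorithm finds $\|\nabla f(x)\|\le\varepsilon$, with probability at least $2/3$, on every instance of the $\ell_p$ version. Define $\mathcal T_p^{\rm ex}$ likewise for the exact oracle $x\mapsto(f(x),\nabla f(x))$. Clearly $\mathcal T_\infty\le\mathcal T_2$ and $\mathcal T^{\rm ex}_\infty\le\mathcal T^{\rm ex}_2$.

**Theorem 4.3.** Suppose $N,K\ge C$ and $d\ge C\log^2(NK)$. Then

(a) $\mathcal T_\infty\ge cK^2\min\{N,e^{cK^2}\}$ and $\mathcal T_\infty^{\rm ex}\ge c\min\{N,e^{cK^2}\}$;

(b) $\mathcal T_2\ge cK^2N^{1-C/K^2}$ and $\mathcal T_2^{\rm ex}\ge cN^{1-C/K^2}$.

The stochastic instances have the form $f(x;\xi)=f(x)+\langle\xi,x\rangle$, where the coordinates of $\xi$ are independent, symmetric and bounded by $G/\sqrt d$.

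In particular, every $f(\cdot;\xi)$ is $L$-smooth and the noise is a sub-Gaussian vector, as required for the high probability results of Zhou et al. (2024). To express the consequence for their setting, put
$$Q=G_\infty T^s\sqrt{d/(L\Delta)}.$$

**Corollary 4.4.** Fix $a_0>0$. There are $c',C'>0$, depending only on $a_0$, with the following property. If $T\ge3$, $a_0\log T\le Q\le T$ and $d\ge C'\log^2T$, then every algorithm with $T$ queries has
$$\mathbb E\|\nabla f(x_{\rm out})\|^2\ge c'\mathcal R$$
on some instance satisfying Assumption 4.1 and (2).

**Remark 4.5.** The condition $Q\le T$ is equivalent to $\mathcal R\le L\Delta$. When it fails, the initial point already attains the order $\mathcal R$. As in AMSGrad and SGD, each sample is used at one point, so methods that evaluate one sample at several points are outside the model.

## 5 Upper Bounds below the Threshold

**Theorem 5.1.** For every $d\ge1$, $K\ge1$ and $N\ge2$,
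$$\mathcal T_2\le CNK^2e^{-c\sqrt{\log N}/K},\qquad \mathcal T_2^{\rm ex}\le CNe^{-c\sqrt{\log N}/K}.$$

**Corollary 5.2.** Suppose Assumption 4.1 and (2) hold and $Q=o(\log T)$. Then $T$ queries suffice to find $\|\nabla f(x_{\rm out})\|^2=o(\mathcal R)$ with probability at least $2/3$. For $s=0$ and fixed $d,G_\infty,L,\Delta$, the attainable rate is
$$O\Big(\frac{(\log\log T)^2}{T\log T}\Big).$$

**Remark 5.3.** Put $\varkappa=\sqrt{\log N}/K$. In the range of Theorem 4.3, both $\mathcal T_2/(NK^2)$ and $\mathcal T_2^{\rm ex}/N$ lie between $ce^{-C\varkappa^2}$ and $Ce^{-c\varkappa}$. The classical bounds are therefore optimal up to constants if and only if $\varkappa$ stays bounded. We do not determine the exact power of $\varkappa$ in the exponent.

## 6 Proof Sketch of the Main Results

This section explains the ideas. Complete proofs are in the appendices.

**Upper bound.** If extrapolation succeeds, half of the work at that scale is saved. If it fails, Lipschitz continuity forces the next displacement to differ from the previous one, at relative scale $1/K$. By the parallelogram law, the squared average velocity then drops by about $1/K^2$. This cannot continue for many more than $K^2$ scales. A concave potential accounts for the loss of efficiency caused by accepted extrapolations.

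**Lower bound.** We place the links of a chain at the leaves of a binary tree of height $m$. Every internal node has an additional hidden direction, revealed when its subtree is finished. Moving along that direction switches the subtree off. Only $O(1)$ nodes per level then affect the gradient, which is a convex combination of $O(m)$ orthogonal vectors. Its norm therefore varies by a factor $O(\sqrt m)$ along a chain of length $2^m$. For part (b), we nest such trees without increasing this factor, at a constant loss per layer.

## 7 Conclusion

A gradient bound improves the worst-case complexity of smooth nonconvex optimization only when it is at most of order $\varepsilon\sqrt{\log(L\Delta/\varepsilon^2)}$, and it does so whenever it is of smaller order. Under the uniform growth condition, this threshold is $dG_\infty^2T^{2s}\asymp L\Delta\log^2T$. Two questions remain open: closing the gap in Remark 5.3, and proving Theorem 4.3(b) under the coordinatewise bound.

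## A Proof of the Main Theory

### A.1 Proof of Theorem 4.3

Consider finitely many variables $z_v$. Each has a *rank* in $\{1,\dots,k_*\}$ and belongs to a group called its *register*. Each register has a radius of at least $50$, and $\rho_v$ denotes the radius of the register of $v$. We designate 32 registers of radius $50$ as *bottom registers*. A rank is *plain* if it consists of a single variable and that variable is in a bottom register. A variable is *quiet* if $|z_v|\le\rho_v/50$.

For a $C^1$ function $W$ on $\prod_v[-\rho_v,\rho_v]$, define its usable slope by
$$\operatorname{sl}W(z)=\Big(\sum_{v:\,z_v\le\rho_v/2}(\partial_vW(z))_+^2\Big)^{1/2}.$$
We call $W$ a *chain* if it has the following properties.

- **(P1)** If all variables of rank at least $k$ are quiet, then $\partial_vW=0$ for every $v$ of rank greater than $k$.
- **(P2)** If all variables of rank $k_*$ are quiet, then $\operatorname{sl}W\ge c$.
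- **(P3)** At every point, each register has at most one variable with $\partial_vW\ne0$. Moreover, $|\partial_vW|\le C\rho_v$ and $\|\nabla W(z)-\nabla W(z')\|_1\le C\|z-z'\|_\infty$.

**Lemma A.1.** For integers $m\ge2$ and $J\ge1$ there is a chain with $32(m+1)J$ registers, $n=2^{(m-1)J}$ plain ranks and at most $8n$ variables, such that
$$|W|\le H:=(100\cdot2^m)^J,\qquad\|\nabla W\|_2\le C\sqrt m.$$
If $J=1$, then also $\|\nabla W\|_1\le50\sqrt m$.

We now hide this chain in $\mathbb R^d$. For part (a), take $J=1$, $q=1$ and $\Lambda=50\sqrt m$. For part (b), take $q=2$ and $\Lambda=C\sqrt m\ge1$. In both cases $\|\nabla W\|_q\le\Lambda$.

Let $R_0=32$, and let $R_1$ be the least power of two that is at least the number of registers. Assume $d\ge4R_1$, and let $d'\ge d/4$ be the largest multiple of $R_1$ not exceeding $d/2$. Choose two disjoint *banks* of $d'$ coordinates. Split bank 0 into cells of size $R_0$ and bank 1 into cells of size $R_1$.

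In a cell $i$ of size $R$, with coordinate vector $x_i$, put $y_i=\mathbf Ax_i/R$, where $\mathbf A$ is an $R\times R$ Hadamard matrix with entries $\pm1$. In bank 0, index the coordinates of $y_i$ by the bottom registers. In bank 1, index them by the remaining registers, padded with empty registers of radius 50.

Let $\phi$ be the odd function whose derivative is 1 on $[0,0.9]$, decreases linearly to 0 at $1.1$, and then vanishes. Thus $|\phi|\le1$. A variable $v$ in register $r$, whose bank has $D$ cells, receives a *key* $\sigma_v\in\{\pm1\}^D$. Define
$$z_v(x)=\frac{\rho_r}D\sum_{i=1}^D\sigma_{v,i}\,\phi(y_{i,r}/\rho_r),$$
$$\Pi(y)=\max_{\|\pi\|_q\le2\Lambda}\Big\{\langle\pi,y\rangle-0.8\sum_r\rho_r|\pi_r|-\tfrac12\|\pi\|^2\Big\},$$
$$F(x)=-d'\,W(z(x))+\sum_{\text{cells }i}(\text{size of }i)\,\Pi(y_i).$$
Let $F_k$ be the function obtained by replacing all keys of rank greater than $k$ by zero.

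**Lemma A.2.** For all keys, the following hold with absolute constants.

1. $\nabla F$ is $C_1$-Lipschitz and $F(0)-\inf F\le dH$.
2. $\|\nabla F\|_\infty\le3\Lambda$ if $q=1$, and $\|\nabla F\|\le3\Lambda\sqrt d$ if $q=2$.
3. If all variables of rank $k_*$ are quiet at $x$, then $\|\nabla F(x)\|\ge c_1\sqrt d$.
4. If all variables of rank at least $k$ are quiet at $x$, then $F$ and $F_k$ have the same value and gradient at $x$.
5. If $k$ is plain, then $\|\nabla F_k-\nabla F_{k-1}\|_\infty\le C$ everywhere.

**Lemma A.3.** Let $p(u)=\frac{15}{16}(1-u^2)_+^2$, let $0<\vartheta\le1/2$, and put $\tilde p=(1-\vartheta^2)p+\frac{\vartheta^2}4\mathbf 1_{[-2,2]}$. Then $\mathrm{KL}(p(\cdot-\delta)\,\|\,\tilde p)\le C\vartheta^2$ whenever $|\delta|\le\vartheta$.

*Proof of Theorem 4.3.*

**Choosing the parameters.** For a small absolute constant $c_*$, put $m_0=\lfloor c_*K^2\rfloor$ and $N'=c_*N$. In part (a), take $m=\min\{m_0,\lfloor\log_2N'\rfloor-7\}$. This gives $n\ge c\min\{N,e^{cK^2}\}$. In part (b), take
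$$J=\lceil(\log_2N')/m_0\rceil,\qquad m=\lfloor(\log_2N')/J\rfloor-7.$$
This gives $n\ge N'2^{-9J}\ge cN^{1-C/K^2}$. In both cases $2\le m\le m_0$, $n\le H\le N'$ and $R_1\le C\log N$.

Draw all keys independently and uniformly. Let the oracle return $\nabla F(x)+\Sigma\xi$, where $\Sigma=c_1K/4$ and the coordinates of $\xi$ are independent with density $p$. The actual instance is the rescaling
$$f(x)=\frac{C_1\lambda^2}{L}F\Big(\frac{Lx}{C_1\lambda}\Big),\qquad\lambda=\frac{2\varepsilon}{c_1\sqrt d},$$
with noise $\lambda\Sigma\xi$. For small $c_*$, Lemma A.2 gives Assumptions 4.1 and 4.2. It also gives $\|\nabla f\|\ge2\varepsilon$ wherever all variables of the last rank are quiet. We continue in the units of $F$.

**Counting stages.** Put $M=\lfloor c_2K^2\rfloor$ for a small $c_2$ in the stochastic case, and $M=0$ in the exact case. Consider an algorithm with $T\le n(M+1)/2$ queries, and regard its output as query $T+1$.

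Let $\tau_k$ be the first query at which some variable of rank at least $k$ is not quiet, with $\tau_0=1$. Call $k$ *fast* if
$$\tau_k\le\min\{T+1,\tau_{k-1}+M\}.$$
Success requires $\tau_{k_*}\le T+1$, which forces at least half of the plain ranks to be fast. We show that each plain rank is fast with probability at most $1/4$. Markov's inequality then bounds the success probability by $1/2$, and the theorem follows.

**Bounding one stage.** Fix a plain rank $k$. Define a hybrid experiment as follows. Let $\tau'$ be the first query at which a variable of rank $k-1$ is not quiet, with $\tau'=1$ if $k=1$. Answer the $M$ queries starting at $\tau'$ using $F_k$, and all other queries using $F_{k-1}$.

Couple the true and hybrid experiments through the same keys, noise and random seed. If $k$ is fast, Lemma A.2(4) shows that the answers agree before $\tau_k$. It therefore suffices to bound the hybrid probability that some query makes a variable of rank at least $k$ non-quiet.

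If $x$ is independent of a key of length $D$, Hoeffding's inequality gives
$$\mathbb P(|z_v(x)|>\rho_v/50)\le2e^{-D/5000}.\tag{3}$$
The hybrid queries are independent of the keys of rank greater than $k$. Since $D\ge cd/\log N$, these keys contribute at most $16n(T+1)e^{-cd/\log N}\le1/8$. If $M=0$, the same argument also covers the key of rank $k$.

Otherwise, let $E$ be the event that some query makes the single variable of rank $k$ non-quiet. Define a reference experiment that answers the $M$ special queries by $\nabla F_{k-1}(x)+\Sigma\tilde\xi$. Here the coordinates of $\tilde\xi$ are independent with density $\tilde p$, and $\vartheta=C/\Sigma\le1/2$. The reference queries are independent of the key of rank $k$. That key has length $d'/32$, so (3) gives $\mathbb P_{\rm ref}(E)\le e^{-cd}$.

By Lemma A.2(5), Lemma A.3 and the chain rule, the joint laws of keys, seed and answers satisfy
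$$\mathrm{KL}(\mathbb P_{\rm hyb}\|\mathbb P_{\rm ref})\le CMd/K^2.$$
Data processing now yields
$$\mathbb P_{\rm hyb}(E)\le\frac{\mathrm{KL}(\mathbb P_{\rm hyb}\|\mathbb P_{\rm ref})+\log2}{\log(1/\mathbb P_{\rm ref}(E))}\le\frac{Cc_2d+\log2}{cd}\le\frac18$$
for small $c_2$. ∎

### A.2 Proof of Theorem 5.1

If $K^2>\log N$, the claims are the standard bounds for SGD and gradient descent. Assume $K^2\le\log N$ and use the notation of Section 3.

**Estimation errors.** In a base run, $e=\bar g-\nabla f(x)$ satisfies $\|e\|\le2K$, and the conditional mean of $\|e\|$ is at most $1/32$. By Azuma's inequality, its average over the run exceeds $1/16$ with probability at most $e^{-cn/K^2}$.

Every call at level $j$ moves a distance at most $2^jr$, so $\|\theta\|\le1$ in step 3. The estimate $\hat q$ has mean
$$\tilde q=\frac{16\,(f(y)-f(2y-x))}{2^{j-1}r}.$$
By Hoeffding's inequality, $|\hat q-\tilde q|>\beta$ with probability at most $2e^{-cC_0m}$.

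There are at most $2^m$ runs and $2^m$ tests, and $n/K^2\ge cC_0m$. For large $C_0$, none of these failures occurs with probability at least $11/12$. We work on this event.

If a run halts, its average true gradient norm is at most $1/4$. Its output then has gradient norm at most 1 with probability at least $3/4$. If a run does not halt, smoothness shows that it decreases $f$ by at least
$$n\Big(\frac1{16}\Big(\frac3{16}-\frac1{16}\Big)-\frac1{512}\Big)\ge\frac r{16}.$$

**The potential.** Put $\nu=\sqrt\beta/(17K)$. Consider a completed call at level $j$ that moves from $x$ to $x+2^jr\theta$ and uses $Z$ base runs. We claim that there is $q\le1$ such that
$$f(x)-f(x+2^jr\theta)\ge\frac{2^jr}{16}\,q,\qquad\delta:=q-\frac{\|\theta\|^2}4-b_j>0,\qquad Z\le2\,(2e^{-\nu/8})^j\sqrt\delta.\tag{4}$$
For $j=0$, take $q=1$, so that $\delta\ge1/4$. For $j\ge1$, let subscripts 1 and 2 refer to the first and second subcalls.

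If the test accepts, then $\tilde q\ge q':=\|\theta_1\|^2/4+b_j-\beta$. Here $\theta=\theta_1$. Taking $q=(q_1+q')/2$ gives $\delta=\delta_1/2$ and $Z=Z_1$. Since $\sqrt2\le2e^{-\nu/8}$, the claim follows.

If the test rejects, then $\tilde q<\|\theta_1\|^2/4+b_{j-1}$. Put $h=\|\theta_1-\theta_2\|$. Because $f$ is $K$-Lipschitz, $\tilde q\ge q_2-16Kh$. Therefore
$$\delta_2\le16Kh+\frac{\|\theta_1\|^2-\|\theta_2\|^2}4\le17Kh.$$
Take $q=(q_1+q_2)/2$. The parallelogram law and $h^2/16+\beta\ge h\sqrt\beta/2$ give
$$\delta=\frac{\delta_1+\delta_2}2+\frac{h^2}{16}+\beta\ge\frac{\delta_1+(1+\nu)\delta_2}2.$$
By Cauchy–Schwarz,
$$\sqrt{\delta_1}+\sqrt{\delta_2}\le\sqrt{2\delta\Big(1+\frac1{1+\nu}\Big)}\le2e^{-\nu/8}\sqrt\delta.$$
Since $Z=Z_1+Z_2$, this proves (4).

**Total cost.** The top call cannot complete, because $q>b_m=1/4$ would give a decrease of at least $2^mr/64>N$. Thus some base run halts. At that moment, each unfinished call has at most one completed subcall. By (4), the total number of runs is at most
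$$1+\sum_{j<m}2(2e^{-\nu/8})^j\le C2^me^{-\nu m/8}.$$
At most $m$ tests follow each run, and $m^4\le Cn$. Each run and its tests therefore cost $O(nK^2)$ stochastic queries, or $O(n)$ exact queries. Finally, $n2^m\le CN$ and $\nu m/8=\sqrt m/(272K)$. Cutting the method off at the resulting budget leaves success probability at least $\frac{11}{12}\cdot\frac34>\frac23$. ∎

### A.3 Proof of Corollaries 4.4 and 5.2

With $G$ as in (2) and $\varepsilon^2=a\mathcal R$, we have
$$K^2=Q/a,\qquad N=T/(aQ),\qquad NK^2=T/a^2.$$

For Corollary 4.4, choose $a$ small in terms of $a_0$. Then $N,K\ge C$ and $e^{cK^2}\ge T^{ca_0/a}\ge N$. Theorem 4.3(a) gives $\mathcal T_\infty\ge cT/a^2>T$. On some instance, the squared gradient norm therefore exceeds $a\mathcal R$ with probability at least $1/3$.

For Corollary 5.2, fix any $a>0$. If $K<1$, every point meets the target. Otherwise $K^2=o(\log N)$, and Theorem 5.1 needs fewer than $T$ queries for large $T$. This proves the first claim. For the second, $Q$ is fixed. Take $K=c\sqrt{\log T}/\log\log T$ with $c$ small. The cost is at most $CTK^4Q^{-2}(\log T)^{-3}\le T$ for large $T$, and the squared accuracy is $dG_\infty^2/(TK^2)$. ∎

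## B Proof of Technical Lemmas

### B.1 Proof of Lemma A.1 for $J=1$

**Smooth maxima and minima.** For a width $w>0$, let $\eta(u)=|u|$ if $|u|\ge w$, and $\eta(u)=(u^2+w^2)/(2w)$ otherwise. Define
$$a\vee b=\frac{a+b+\eta(a-b)}2,\qquad a\wedge b=\frac{a+b-\eta(a-b)}2.$$
Then $a\vee b\ge\max\{a,b\}$ and $a\wedge b\le\min\{a,b\}$. The errors are at most $w$ and vanish when $|a-b|\ge w$. The two partial derivatives of either operation, called its *weights*, are nonnegative and sum to one. An argument with positive weight is within $w$ of the output.

**The tree.** Take a complete binary tree with leaves $1,\dots,2^m$ and one variable per node. The rank of a node is the index of its last leaf. Its register is given by its height and its left-to-right index modulo 32 at that height. The height-zero registers are the bottom registers, so the odd ranks are the plain ones.

For a node $v$ of height $j$, put
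$$h=2^j,\qquad\kappa_j=\min\{1.1^j,\sqrt m\},\qquad\rho_v=50h/\kappa_j,\qquad a_v=\kappa_jz_v/h\in[-50,50].$$
Thus $v$ is quiet exactly when $|a_v|\le1$.

Set $t_1=0$ and $t_{k+1}-t_k=2\cdot1.5^j$, where $j$ is the height of the lowest common ancestor of leaves $k$ and $k+1$. Let $t_v$ be the value of $t$ at the first leaf of $v$. By induction, the last leaf of a node of height $j$ has value $t_v+6(2^j-1.5^j)$.

At height $j\ge1$, use any width $w=w_j\le1.5^j/10$. At a leaf, put $W_v=t_v+a_v$. At an internal node with left child $v'$ and right child $v''$, put
$$M_v=W_{v'}\wedge W_{v''},\qquad\ell_v=t_v+h(a_v+8),\qquad g_v=t_v+50h(a_v-2),$$
$$W_v=\ell_v\wedge(g_v\vee M_v).$$
Let $W$ be the value at the root. Induction gives
$$M_v\ge t_v-25h-w,\qquad t_v-50h\le W_v\le t_v+58h.\tag{5}$$

**The chain property.** Suppose all nodes of rank at least $k$ are quiet. At such an internal node, (5) gives $g_v\le M_v-w$. Hence $g_v\vee M_v=M_v$ and $W_v\le M_v$. Following right children down to the last leaf then gives $M_v\le t_v+6h\le\ell_v-w$. Consequently $W_v=M_v$.

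Since $2\cdot1.5^j\ge2+w_j$, induction shows that a subtree whose first leaf is at least $k$ takes the value of that first leaf. Also, every ancestor of leaf $k$ has value at most $t_k+1$. In particular,
$$W\le t_k+1.\tag{6}$$
Consider an ancestor $v$ of leaf $k$. If $k$ lies in its left subtree, then
$$W_{v''}\ge t_k+2\cdot1.5^j-1\ge W_{v'}+w,$$
so $W_v=W_{v'}$. If $k$ lies in its right subtree, the left subtree contains only ranks below $k$. Thus, on this box, $W$ depends only on leaf $k$ and on ranks below $k$. This proves (P1).

**Active nodes.** Call a node *active* if all weights on its path to the root are positive. Suppose a child $u$ of $v$ is active. Then $g_v\le M_v+w$ and $M_v\le\ell_v+w$, which imply $a_v\le3$. Hence $W_u\le\ell_v+2w\le t_v+11.2h$. Every active non-root node $u$ of height $j$ therefore satisfies
$$W_u\le t_u+23\cdot2^j.\tag{7}$$

Let $u$ and $u'$ be active nodes of height $j$, with $u'$ lying $i\ge1$ places to the right. Let their lowest common ancestor have height $l$. Along an active edge the value changes by at most three widths, so
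$$|W_u-W_{u'}|\le6\sum_{j'\le l}w_{j'}\le1.8\cdot1.5^l.$$
Combining this with (5) and (7) gives
$$2\cdot1.5^l+3(i2^j-1)\le t_{u'}-t_u\le73\cdot2^j+1.8\cdot1.5^l.$$
Thus $i\le25$, and each register contains at most one active node.

**The gradient.** The vector $\nabla W$ is a convex combination of vectors $\kappa_j\mathbf e_v$ and $50\kappa_j\mathbf e_v$ over active nodes. Hence
$$\|\nabla W\|_1\le50\sqrt m,\qquad0\le\partial_vW\le50\kappa_j\le\rho_v,\qquad\sum_v\partial_vW/\kappa_{j(v)}\ge1.$$
Since $\sum_{j=0}^m\kappa_j^{-2}\le7$, Cauchy–Schwarz gives $\|\nabla W\|\ge(32\cdot7)^{-1/2}\ge1/15$.

Suppose $W\le23\cdot2^m$, so that (7) also holds at the root. If $\partial_vW>0$, then either $v$ is an active leaf, or $v$ is active and one of $\ell_v,g_v$ is at most $W_v+w$. In each case (7) gives $a_v\le23$. Therefore
$$\operatorname{sl}W\ge1/15\quad\text{whenever}\quad W\le23\cdot2^m.\tag{8}$$
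Together with (6), this proves (P2).

At height $j$, both arguments of each operation have gradients of $\ell_1$ norm at most $50\kappa_j$. Its weights are therefore $50\kappa_j/w_j$-Lipschitz in $\ell_\infty$. The operation increases the larger $\ell_\infty\to\ell_1$ Lipschitz constant of the two gradients by at most $5000\kappa_j^2/w_j$. Hence
$$\|\nabla W(z)-\nabla W(z')\|_1\le C\Big(\sum_{j=1}^m\frac{\kappa_j^2}{w_j}\Big)\|z-z'\|_\infty.\tag{9}$$
Taking $w_j=1.5^j/10$ bounds the sum by an absolute constant and proves (P3). ∎

### B.2 Proof of Lemma A.1 for $J>1$

Let $W^{(1)}$ be the chain just constructed. Let $V$ be the same construction with all widths equal to $1/(10m)$. Then (9) holds for $V$ with constant $Cm^3$. Moreover, an active leaf has value within $0.3$ of $V$.

**A plateau.** For $|u|\le3$, put $e=(|u|-2)_+$ and $\chi(u)=(1-e^2)^2$. Let $B$ be the odd function with $B'(u)=e+15e(1-e)$, so that $B(3)=3$. For $|u|\ge3$, set $\chi(u)=0$ and $B(u)=u$.

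Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0.07]$ and 0 on $[0.23,\infty)$. Define
$$\Psi(u,p)=\zeta(p)\big(B(u)+p\chi(u)-u\big),\qquad\Phi(u,p)=u+\Psi(u,p).$$
These functions have Lipschitz gradients for $|p|\le1$. On $[-3,3]\times[-1,1]$,
$$e\le B'+p\chi'\le24e,\qquad e^2\le1-\chi^2\le4e^2.\tag{10}$$
Thus $\Phi(\cdot,p)$ is nondecreasing and maps $[-3,3]$ onto itself. If $\Phi_u=0$, then $\zeta=1$ and $e=0$, so $\Phi_p=1$. By compactness, there is an absolute $A\ge24$ such that
$$\max\{\Phi_u,\Phi_p\}\ge1/A,\qquad\|\nabla\Phi\|\le A\tag{11}$$
on this rectangle.

**The recursion.** Put $\lambda_i=(100\cdot2^m)^{i-1}$. Take one copy $z^k$ of the variables of $W^{(i)}$ for each odd leaf $k$. With $\lambda=\lambda_{i+1}$, define
$$W^{(i+1)}=\lambda\Big[V(z/\lambda)+\sum_{k\text{ odd}}\Psi\big(V(z/\lambda)-t_k,\;W^{(i)}(z^k)/\lambda\big)\Big].$$
The outer variables $z$ receive new registers, with radii multiplied by $\lambda$. All copies share the old registers. Insert the ranks of copy $k$, in order, immediately before outer rank $k$.

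The intervals $[t_k-3,t_k+3]$ for odd $k$ are disjoint and lie in $[-3,6\cdot2^m]$. Hence at most one copy contributes at any point, which preserves the register condition in (P3). Each interval is mapped into itself. Writing $\widehat W=W^{(i)}/(\lambda_i2^m)$, we obtain three facts at every layer:

- $-50\le\widehat W\le58$.
- If the last rank is quiet, then $\widehat W\le6$.
- Where $\widehat W>6$, the function $W^{(i)}$ is locally its rescaled outer tree alone.

The second argument of $\Psi$ is $p=\widehat W/100$. The stated bounds on $|W|$, and the numbers of registers, variables and plain ranks, follow from the recursion.

**Slopes.** We prove by induction that $\|\nabla W^{(i)}\|\le50A\sqrt m$, and that $\operatorname{sl}W^{(i)}\ge1/(15A)$ whenever $\widehat W\le23$. Outside the intervals this follows from Section B.1. Inside one of them,
$$\nabla W^{(i+1)}=(\Phi_u\nabla V,\ \Phi_p\nabla W^{(i)}).$$
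If $p\le0.07$, then $\Phi_p=\chi$, and (10) gives
$$\Phi_u^2+A^2\chi^2\le576e^2+A^2(1-e^2)\le A^2,$$
$$\Phi_u^2+A^{-2}\chi^2\ge e^2+A^{-2}(1-4e^2)\ge A^{-2}.$$
Both bounds are therefore preserved.

If $p>0.07$, the inner function is locally a single tree. Its gradient norm is at most $50\sqrt m$. If also $\Phi_p>0$, then $p\le0.23$, so its usable slope is at least $1/15$ by (8). Both bounds now follow from (11). This proves (P2) and the Euclidean gradient bound.

**Smoothness.** In the first case above, the inner gradient is multiplied by at most 1. In the second, it is multiplied by at most $A$, but it is the gradient of a single tree. Consequently
$$|\partial_vW^{(i)}|\le C\rho_v,\qquad\|\nabla W^{(i)}\|_1\le Ci\sqrt m.$$
Let $\mathcal L_i$ be the $\ell_\infty\to\ell_1$ Lipschitz constant of $\nabla W^{(i)}$. The corresponding constant of each rescaled tree is $O(1)$, since $m^3/2^m$ is bounded. The same two cases and the product rule give
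$$\mathcal L_{i+1}\le\max\{\mathcal L_i,C\}+Ci^2m^3/\lambda_{i+1}.$$
The increments have a sum bounded uniformly in $m$. This proves (P3).

**The chain property.** Suppose that all variables from some rank onward are quiet.

First let that rank be outer rank $k$. Then $V$ has zero derivative in all later outer variables, and $V\le t_k+1$ by (6). Every odd leaf $k'>k$ has $t_{k'}\ge t_k+4.5$. Thus no later copy contributes.

Now let the rank belong to copy $k$. The preceding conclusions still hold, and the induction hypothesis handles the later variables of that copy. Only the outer leaf $k$ remains. If it is inactive in $V$, its derivative vanishes. If it is active, then $|V-t_k|\le1.3$. The last rank of the copy is quiet, so $p\le0.06$. Hence $\Phi_u=0$, and the derivative again vanishes. This proves (P1). ∎

### B.3 Proof of Lemma A.2

The function $\Pi$ is the conjugate of a 1-strongly convex function. Its gradient is the maximizer $\pi(y)$ and is 1-Lipschitz. Also $\Pi\ge0=\Pi(0)$, which gives the bound on the initial gap.

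In a cell $i$ of size $R$, direct differentiation gives
$$\nabla_{x_i}F=-\mathbf A^\top\Gamma_i,\qquad\Gamma_{i,r}=\sum_{v\in r}\partial_vW\,\sigma_{v,i}\,\phi'(y_{i,r}/\rho_r)-\pi_r(y_i).\tag{12}$$
We have $\|\mathbf A^\top\Gamma_i\|_\infty\le\|\Gamma_i\|_1$ and $\|\mathbf A^\top\Gamma_i\|^2=R\|\Gamma_i\|^2$. By (P3), the first term of $\Gamma_i$ has $\ell_q$ norm at most $\Lambda$. This proves part 2.

For two points $x,x'$, Cauchy–Schwarz gives $\|z(x)-z(x')\|_\infty\le\|x-x'\|/\sqrt{d'}$. Since $\phi'$ is 5-Lipschitz, (P3) yields
$$\|\Gamma_i(x)-\Gamma_i(x')\|\le C\|x-x'\|/\sqrt{d'}+C\|y_i-y_i'\|.$$
Square, multiply by $R$, and sum over cells, using $R\|y_i-y_i'\|^2=\|x_i-x_i'\|^2$. This proves part 1.

For part 3, use (P2) to choose numbers $0\le\omega_v\le(\partial_vW)_+$, supported on $\{v:z_v\le\rho_v/2\}$, with $c\le\sum_v\omega_v^2\le1$. We claim that every cell satisfies
$$\|\Gamma_i\|^2\ge\sum_{v\text{ in its bank}}\omega_v^2\,\mathbf 1\{\sigma_{v,i}y_{i,r(v)}\le0.8\rho_v\}.\tag{13}$$

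If $\|\pi(y_i)\|_q=2\Lambda$, then $\|\Gamma_i\|_q\ge\Lambda$. This implies $\|\Gamma_i\|\ge1$, because $\Lambda^2\ge R$ when $q=1$. Thus (13) holds.

Otherwise the constraint defining $\Pi$ is inactive, and
$$\pi_r=\operatorname{sign}(y_{i,r})(|y_{i,r}|-0.8\rho_r)_+.$$
Consider a variable with a nonzero term in (13). It satisfies $\sigma_{v,i}\pi_r\le0$, and either $\phi'(y_{i,r}/\rho_r)=1$ or $|\pi_r|\ge0.1\rho_r\ge1$. In both cases $\sigma_{v,i}\Gamma_{i,r}\ge\omega_v$. These variables lie in distinct registers, which proves (13).

Let $a$ be the fraction of cells in which the indicator for $v$ vanishes. If $\omega_v>0$, then
$$\tfrac12\ge z_v/\rho_v\ge0.8a-(1-a),$$
so $a\le5/6$. Summing (13) gives $\|\nabla F\|^2\ge\frac{d'}6\sum_v\omega_v^2$, which proves part 3.

For part 4, (P1) shows that $W$ is independent of the ranks above $k$ throughout the box on which all ranks at least $k$ are quiet. Setting those variables to zero preserves both $W$ and $\nabla W$. The claim follows from (12).

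For part 5, the arguments of $W$ in $F_k$ and $F_{k-1}$ differ in one variable, by at most 50. By (P3), the two gradients of $W$ differ by at most $C$ in $\ell_1$. The additional term in (12) is at most $C\rho_v=50C$. Hence each $\Gamma_i$ changes by $O(1)$ in $\ell_1$, as required. ∎

### B.4 Proof of Lemma A.3

The function $\sqrt p$ is 2-Lipschitz, and $|p-\tilde p|\le\vartheta^2$. On $[-2,2]$, which contains both supports, we therefore have
$$|p(u-\delta)-\tilde p(u)|\le4\vartheta\sqrt{p(u)}+5\vartheta^2,\qquad\tilde p(u)\ge\frac{p(u)+\vartheta^2}4.$$
Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(p(\cdot-\delta)\,\|\,\tilde p)\le\int_{-2}^2\frac{(p(u-\delta)-\tilde p(u))^2}{\tilde p(u)}\,du\le656\,\vartheta^2.\qquad∎$$
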